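# The Price of Serial Equivalence: Communication, Barriers, and Cache Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclades executes a random sequence of sparse updates in parallel and returns exactly the serial output. We prove lower bounds on the data movement and synchronization of every method with this property that treats the updates as black boxes. Our main result holds for each sparsity pattern and each sampling distribution. A scheduler that knows the whole sequence, and may reorder, migrate and recompute, communicates nearly as much as the best *fixed* partition of the variables that is given a constant factor more memory. The gap is an absolute constant for pairwise updates, and polylogarithmic in general. For matrix completion, no rescheduling saves more than a factor $2+o(1)$ in cache misses. Without recomputation, none saves more than a factor of about $4$ in barriers over Cyclades. With recomputation, speedup $\sigma$ on $P$ cores takes $\Theta(\Delta/\log(P/\sigma))$ barriers per epoch over a wide range of $\sigma$, where $\Delta$ is the conflict degree.

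## 1 Introduction

Pan et al. [1] showed that stochastic optimization can be parallelized without changing its output. Suppose each of $n$ updates shares variables with at most $\Delta$ others. A random batch of $(1-\epsilon)n/\Delta$ updates then splits into small independent groups, and their method, Cyclades, gives each group to one core. The cores meet at a barrier after every batch, about $\Delta$ times per epoch. Pan et al. attribute much of their measured gain to cache locality. They close by proposing an extension to distributed systems, where communication is expensive.

There seems to be much room for improving all three costs. The random sequence can be drawn in advance. A scheduler could therefore move variables in anticipation of their use, abandon consecutive batches, or recompute a value instead of fetching it. For matrix completion, methods that are free to choose the order of the updates do communicate polynomially less [2, 3].

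We show that serial equivalence leaves little of this room. Its communication cost is determined, instance by instance, by a static partitioning problem. The same argument bounds the numbers of barriers and cache misses.

The main idea is to follow a clairvoyant schedule with an online process that maintains a partition of the variables. For each word that the schedule communicates, the process needs only a constant number of advice bits. This is too little information to avoid the random updates that cross the partition.

Section 2 sets up the model, and Section 3 proves the general bounds. Section 4 compares them with Cyclades on matrix completion. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 Schedules for Stochastic Updates

We use the Stochastic Updates family of [1]. There are $d$ variables, each occupying one word. A word may stand for a whole vector, such as a row of a factor matrix. Update $i\in[n]$ reads and overwrites a nonempty set $\mathcal S_i\subseteq[d]$ of at most $k$ variables, where $k\ge2$.

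The serial algorithm performs $T$ *steps*. Step $t$ applies an update drawn independently from a distribution $\mathcal D$, and we write $S_t$ for its set of variables. A *version* is the initial value of a variable, or the value written to it by a particular step. Each version is read by at most one step.

**Definition 1.** A *schedule* runs on $P$ machines with initially empty memories. A machine may

- receive any version that is initial or has already been computed;
- evaluate a step whose input versions it holds, replacing them by its outputs or keeping both;
- discard a version.

Every step must be evaluated at least once. The schedule may depend on the entire sequence $S_1,\dots,S_T$. It has *memory* $M$ if no machine ever holds more than $M$ versions. Its *communication* $C$ is the total number of receptions.

For $P=1$, the quantity $C$ counts the misses of a cache that holds $M$ variables. Each evaluation takes one time unit, and a schedule has *speedup* $\sigma$ if it finishes in time $T/\sigma$.

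When time is divided into consecutive *phases*, we call a reception *fresh* if its version was first computed in the current phase. A *barrier schedule* is one with no fresh receptions. Its running time is the sum, over phases, of the largest number of evaluations on one machine. Cyclades is a barrier schedule with one phase per batch.

**Definition 2.** For a partition $\pi$ of $[d]$ and a set $S$, let
$$c_\pi(S)=|S|-\max_{A\in\pi}|S\cap A|.$$
The *static cut* of the instance is
$$\phi(M)=\min_\pi\ \mathbb E_{i\sim\mathcal D}\,c_\pi(\mathcal S_i),$$
where $\pi$ ranges over partitions whose parts have size at most $M$.

**Our main result.** The static cut involves neither time nor the sampled order, yet it determines the cost of the best schedule.

**Theorem 1 (informal).** *For every instance, the least communication of a serially equivalent execution with memory $M$ is $T\cdot\phi(\Theta(M))$, up to an additive $O(d)$ and a factor $O(\min\{k,\log^3(dT)\})$. Here $M\ge2k$.*

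**Example 1.** If the updates are the edges of a graph on the variables, sampled uniformly, then $\phi(M)$ is the least fraction of edges whose removal leaves components of size at most $M$. For a square grid and $M\le d/2$, it is $\Theta(M^{-1/2})$.

**Example 2.** The matrix completion example of [1] has $m$ row variables and $m$ column variables. There is one update for each row–column pair, and sampling is uniform. Thus $d=2m$, $n=m^2$, $k=2$ and $\Delta=2m-2$. A part with $a$ rows and $b$ columns contains $ab\le(a+b)M/4$ updates. Summing over parts gives
$$\phi(M)\ge1-\frac{M}{2m}.\tag{1}$$

**Remark 1.** A constant-factor theorem needs some slack in the memory. If the updates are all pairs among $M+1$ variables, then $\phi(M)=2/(M+1)$. But a single machine that always evicts the variable needed furthest in the future waits a coupon-collector time, $\Theta(M\log M)$ steps in expectation, between misses.

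## 3 Tracking a Clairvoyant Schedule

The proof has two parts. We first turn a cheap schedule into a cheap partition of the steps. We then show that a random sequence has no such partition.

**From schedules to tilings.** For a set $X$ of steps, let $\mathrm{in}(X)$ be the number of versions that $X$ reads but does not write. The set $X$ touches at most $\mathrm{in}(X)$ variables, because its earliest step on each variable reads such a version.

A *tiling* is a partition of the steps into *tiles*. Its *width* is the largest number of variables touched by one tile. Its *price* is the sum of $\mathrm{in}(X)$ over all tiles.

Let $\lambda_t(v)$, the *label* of $v$ at time $t$, be the tile of the last step $s\le t$ that touches $v$. Before its first step, $v$ has a private label of its own. The price is exactly the number of pairs $(v,t)$ with $\lambda_t(v)\ne\lambda_{t-1}(v)$.

**Lemma 1.** *If sets $X_1,X_2,\dots$ cover all steps, there is a tiling of width at most $\max_j\mathrm{in}(X_j)$ and price at most $\sum_j\mathrm{in}(X_j)$. Consequently, for every integer $K\ge1$, a schedule with memory $M$ and communication $C$ yields a tiling of width at most $(K+1)M$ and price at most $(1+1/K)C$.*

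*Proof.* Draw each version as an edge from its writer to its reader. An extra node writes the initial versions and reads the final ones. Every step has equal in-degree and out-degree, so $\mathrm{in}(X)$ is half the size of the undirected cut around $X$. The standard inequality for undirected cuts gives
$$\mathrm{in}(X\setminus Y)+\mathrm{in}(Y\setminus X)\le \mathrm{in}(X)+\mathrm{in}(Y).$$
Hence, when two sets overlap, we can delete the overlap from one of them without increasing its value of $\mathrm{in}$. Repeating this produces the tiling.

For the second claim, cut the operations of each machine into segments with $KM$ receptions, the last possibly having fewer. Let $X_j$ be the steps evaluated in segment $j$. A version counted by $\mathrm{in}(X_j)$ was either received during the segment or held at its start. So $\mathrm{in}(X_j)\le(K+1)M$. First segments start empty, and there are at most $C/(KM)$ other segments. The sum is therefore at most $C+C/K$. ∎

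**From barriers to tilings.** In shared memory there is no limit on what a core may hold, and recomputation does save barriers. The next lemma limits the saving to a logarithm.

**Lemma 2.** *Suppose a schedule has $R$ phases and $F$ fresh receptions, and each machine makes at most $W$ evaluations per phase. Then there is a tiling of width at most $kW$ and price at most*
$$Rd\,\ln\!\Big(1+\frac{ekPW}{d}\Big)+2F.$$
*If $F=0$ and no step is evaluated twice, the price is at most $Rd$.*

*Proof.* Let $r(t)$ be the first phase in which step $t$ is evaluated. Let $I(t)$ be the set of machines that evaluate it in that phase. Rank the machines uniformly at random, and put $t$ in the tile indexed by $r(t)$ and the top-ranked member of $I(t)$. The width is at most $kW$.

Fix a variable $v$ and a phase $r$. The function $r(\cdot)$ is nondecreasing along the steps that touch $v$, so those with $r(t)=r$ are consecutive among them. Let $s<t$ be two successive such steps, and put
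$$f=|I(t)\setminus I(s)|,\qquad U=|I(s)\cup I(t)|=|I(s)|+f.$$
Each of these $f$ machines made a fresh reception of the version of $v$ written by $s$. The probability that $s$ and $t$ lie in different tiles is
$$\frac{U-|I(t)|}{U}+\frac fU\ \le\ \ln\frac{U}{|I(t)|}+f\ \le\ \ln\frac{|I(s)|}{|I(t)|}+2f .$$

Let $\mu_v=|I(t_1)|$, where $t_1$ is the first of these steps, and let $\mu_v=0$ if there is none. The logarithms telescope. Apart from the terms $2f$, the expected contribution of $(v,r)$ to the price is zero if $\mu_v=0$, and at most $1+\ln\mu_v$ otherwise. In both cases it is at most $\ln(1+e\mu_v)$.

In each phase $\sum_v\mu_v\le kPW$, and the terms $2f$ total at most $2F$ over all phases. Concavity gives the stated bound in expectation, and hence for some ranking. In the last case of the lemma, every $f$ is zero and every $\mu_v$ is at most one. ∎

**Four bits of advice per unit of price.** A direct union bound over tilings must say when each label changes and what it changes to, which loses a logarithmic factor. We avoid this by reporting changes late. A change is reported either when a random event points to it, or together with many others.

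**Lemma 3.** *Let $w\ge1$ and $q=\phi(2w)/(k-1)$. For every integer $N\ge0$,*
$$\Pr[\text{some tiling has width}\le w\text{ and price}\le N]\ \le\ 16^N\,\Pr[\mathrm{Bin}(T,q)\le N].$$
*In particular:*

1. *With probability at least $1-e^{-qT/4}$, every tiling of width at most $w$ has price greater than $qT/8$.*
2. *If $q\ge1-\delta$ with $0<\delta<1$, then with probability at least $1-2^{-T}$, every such tiling has price at least $\big(1-6/\log_2(1/\delta)\big)T$.*

*Proof.* For each step, independently, draw a *probe* as follows. Let $u=\min S_t$. Each pair $(u,v)$ with $v\in S_t\setminus\{u\}$ is the probe with probability $1/(k-1)$. With the remaining probability there is no probe.

For any partition $\pi$, at least $c_\pi(S_t)$ members of $S_t$ lie outside the part of $u$. So a fixed partition with parts of size at most $2w$ separates the probe with probability at least $q$.

*The tracker.* The tracker reads a string of advice bits and maintains a partition of $[d]$, initially into singletons. To *evict* a variable is to move it into a new singleton part. Step $t$ is a *hit* if its probe $(u,v)$ is separated by the current partition. On a hit, and only then, the tracker does the following.

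1. It reads two bits that say which of $u$ and $v$ to evict.
2. It merges the parts that now contain $u$ and $v$ into a part $Z$.
3. If $|Z|>2w$, it reads $|Z|$ bits that say which members of $Z$ to evict.

If the advice runs out, or leaves a part larger than $2w$, the tracker returns to the partition into singletons.

For a fixed advice string, the partition before step $t$ depends only on earlier probes, and its parts have size at most $2w$. The number of hits therefore stochastically dominates $\mathrm{Bin}(T,q)$.

*The advice.* Fix the sequence, the probes, and a tiling of width at most $w$ and price at most $N$. We construct advice of length at most $4N$ that produces at most $N$ hits.

For the analysis, give each part a color. An initial singleton is colored by its private label. An evicted variable's new part is colored by that variable's current label. Call $v$ *stale* at time $t$ if $\lambda_t(v)$ differs from the color of its part. In lines 1 and 3, the advice evicts exactly the stale variables among those considered.

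At a hit, $u$ and $v$ both have the tile of step $t$ as their label. After line 1 they lie in distinct parts that both have this color, and we give the same color to $Z$. At most $w$ variables carry that label. So line 3, when it applies, leaves at most $w$ members and evicts more than $|Z|/2$.

The color of the part containing $v$ changes only when $v$ is evicted. Thus each eviction of $v$ follows a change of its label since its previous eviction, or since the start. There are consequently at most $N$ evictions.

Now count the nonempty parts whose color is a tile. The count starts at zero. An eviction raises it by at most one, and each merge lowers it by one. So there are at most $N$ merges, and hence at most $N$ hits.

Line 1 reads at most $2N$ bits in total. Line 3 reads fewer than two bits per eviction, so also at most $2N$. Pad the advice to length $4N$. A union bound over the $16^N$ strings proves the main inequality.

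*The two consequences.* Markov's inequality applied to $8^{-\mathrm{Bin}(T,q)}$ gives
$$\Pr[\mathrm{Bin}(T,q)\le N]\le8^Ne^{-7qT/8}.$$
Take $N=\lfloor qT/8\rfloor$ and use $\ln128<5$ to obtain the first.

For the second, let $\eta=6/\log_2(1/\delta)$, which we may assume is less than one. The probability of at least $\eta T$ failures in $T$ trials is at most $2^T\delta^{\eta T}$. Finally, $16^T\cdot2^T\delta^{\eta T}=2^{-T}$. ∎

**Updates with large support.** A probe sees only one pair of variables, which costs the factor $k-1$. In Appendix A we use matrix concentration to examine all of $S_t$ at once.

**Lemma 4.** *Let $J=\lceil\log_2T\rceil+1$. With probability at least $1-1/(dT)$, every tiling of width at most $w$ has price at least*
$$\frac{T\,\phi(w)}{4J^2\ln(2d^2T^2)}-d .$$

**Combining the lemmas.** We can now state Theorem 1 precisely.

**Theorem 2.** *For every instance, every $T$ and every $M$:*

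*(a) With probability at least $1-\exp\big(-\frac{T\phi(4M)}{4(k-1)}\big)$, every schedule with memory $M$, on any number of machines, has*
$$C\ \ge\ \frac{T\,\phi(4M)}{16(k-1)}.$$

*(b) With probability at least $1-1/(dT)$, every such schedule has*
$$C\ \ge\ \Omega\!\left(\frac{T\,\phi(2M)}{\log^3(dT)}\right)-d.$$

*(c) There is a schedule with memory $M+k$, on at most $2d/M+1$ machines and with no lookahead, for which $\mathbb E\,C\le d+2T\phi(M)$.*

*Proof.* Lemma 1 with $K=1$ gives a tiling of width at most $2M$ and price at most $2C$. Lemmas 3 and 4 then give (a) and (b).

For (c), take an optimal partition $\pi$. Merging parts cannot increase $c_\pi$, so we may assume that at most one part has size $M/2$ or less. Give each part a machine. At step $t$, the machine that owns the most variables of $S_t$ fetches the others, evaluates the step, and returns them. This takes $2c_\pi(S_t)$ receptions. ∎

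Lemmas 2 and 3 immediately give a bound that needs no limit on memory.

**Theorem 3.** *For every instance and every $W$, let $q=\phi(2kW)/(k-1)$. With probability at least $1-e^{-qT/4}$, every schedule as in Lemma 2 satisfies*
$$Rd\,\ln\!\Big(1+\frac{ekPW}{d}\Big)+2F\ \ge\ \frac{qT}{8}.$$

**Coding and speculation.** Schedules send whole versions and evaluate updates only on their true inputs. Neither restriction matters for a general-purpose method.

A *black-box algorithm* knows the sequence, makes at most $Q$ queries to the update functions on arguments of its choice, and must output the final model. All other computation is free. We consider two kinds.

- In a *message-passing* algorithm, a machine's behavior depends only on its state, the query answers, and the words it receives. These words may be arbitrary, and the initial model also arrives as messages. Here $C$ counts received words and $M$ bounds the state.
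- In a *barrier* algorithm, the cores pool all their information at each barrier and exchange none in between.

**Theorem 4.** *Let words have $b\ge20\log_2(QPdT)$ bits. There is a distribution over update functions and initial models with the following property. For every sequence and every randomized black-box algorithm, with probability at least $1-2^{-b/3}$, either the output is wrong or the following statements hold.*

1. *For message passing with memory $M$, there is a tiling of width at most $6M$ and price at most $6C+3P$.*
2. *The conclusion of Lemma 2 holds, with $W$ counting queries. One may take $F=0$ for barrier algorithms, and $F=3(C+P)$ for message passing with unlimited memory.*

The proof is in Appendix B. Lemmas 3 and 4 concern tilings only. Our lower bounds therefore extend to black-box algorithms, with different constants and an additive $O(P)$ in the communication.

## 4 How Far Cyclades Can Be Improved

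We first show that recomputation achieves the logarithmic saving allowed by Theorem 3. The following lemma is proved in Appendix C.

**Lemma 5.** *Suppose sampling is uniform and the conflict degree is at most $\Delta$. Then $P$ cores can execute a batch of $B$ consecutive steps in a single phase, with no fresh receptions, in expected time*
$$e^{B(\Delta+1)/n}\big(B/P+O(\log 2B)\big).$$

We now consider one epoch of Example 2, on which Cyclades uses $\Delta/(1-\epsilon)$ phases.

**Theorem 5.** *In Example 2, let $T=m^2$ and $m\to\infty$. Each lower bound below holds with probability $1-o(1)$, simultaneously for all schedules of the stated kind.*

*(a) If $M=o(m)$, every schedule with memory $M$ has $C\ge(1-o(1))T$. This is attained on several machines when $M/\log m\to\infty$.*

*(b) Even with unlimited memory, speedup $\sigma\ge512\ln(1+P)$ requires $C\ge T/64-m\ln(1+P)$.*

*(c) A barrier schedule with speedup $\sigma\to\infty$ and no recomputation has at least $(\frac14-o(1))\Delta$ phases.*

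*(d) Any barrier schedule with speedup $\sigma>512\ln(1+P)$ has $\Omega(\Delta/\log(2P/\sigma))$ phases. This order is attained with probability at least $0.9$ when $P\le m/\log m$ and $\sigma\le cP$, for an absolute constant $c>0$.*

The unmodified serial algorithm has at most $2T$ cache misses, so by (a) rescheduling can at best halve them. In contrast, an epoch that visits the matrix in square blocks of side $M/2$ needs only $O(T/M)$ receptions. Equivalence to the random order thus costs a factor $\Omega(M)$ in data movement.

*Proof.* (a) Apply Lemma 1 with $K=\lceil\sqrt{m/M}\,\rceil$. The tiling has width $o(m)$ and price at most $(1+o(1))C$. By (1) and the second part of Lemma 3, its price is at least $(1-o(1))T$.

For the upper bound, store the rows in fixed groups of at most $M/4$, one group per machine. Move a column to the machine that needs it, and leave it there until its next use. This takes at most $T+m$ receptions. Condition on the sequence of columns. At any time, the columns already used have independent locations, and each machine holds at most $M/4$ of them in expectation. By a Chernoff bound, some machine ever holds more than $M/2$ columns with probability at most $mTe^{-M/12}=o(1)$.

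For the remaining parts we use two facts. First, by (1) and Lemma 3, with probability at least $1-e^{-T/8}$ every tiling of width at most $m/2$ has price greater than $T/16$. Lemma 2 then gives
$$2mR\ln(1+ePW/m)+2F\ \ge\ T/16\qquad\text{whenever }W\le m/4.\tag{2}$$
Second, take a barrier schedule with $R$ phases and speedup $\sigma$. For any $W$, splitting its long phases gives a barrier schedule with at most $R+T/(\sigma W)$ phases and at most $W$ evaluations per core in each.

(b) Cut time into phases of length $W=\lfloor m/4\rfloor\ge m/8$. There are at most $1+8T/(\sigma m)$ of them. The first term of (2) is then at most $2m\ln(1+P)+T/32$, and $F\le C$.

(c) Split with $W=\lceil m/\sqrt\sigma\,\rceil$. The last case of Lemma 2 gives a tiling of width $o(m)$ and price at most $2mR+2T/\sqrt\sigma$. As in (a), the price is at least $(1-o(1))T$. Hence $R\ge(1-o(1))m/2$.

(d) Discard empty phases, so that $R\le T/\sigma$. Suppose first that $T/(\sigma R)>\lfloor m/4\rfloor$. Splitting with $W=\lfloor m/4\rfloor$ leaves at most $2T/(\sigma W)$ phases. Then (2) gives $\sigma\le512\ln(1+P)$, contrary to the hypothesis.

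We may therefore split with $W=\lceil T/(\sigma R)\rceil\le m/4$. This leaves at most $2R$ phases, and $W\le2T/(\sigma R)$. Put $\beta=T/(mR)$. Since $\sigma\le P$, inequality (2) gives
$$\beta\le64\ln(1+2e\beta P/\sigma)\le64\ln(1+2e\beta)+64\ln(P/\sigma).$$
Thus $\beta=O(\log(2P/\sigma))$, and $R=m/\beta$ is as claimed.

For the upper bound, apply Lemma 5 with $B=\lceil\tau n/(\Delta+1)\rceil$ and $\tau=\frac12\ln(P/\sigma)$. There are $O(\Delta/\tau)$ phases. Since $\log 2B=O(B/P)$, the expected running time is
$$O(e^\tau T/P)=O(\sqrt c\;T/\sigma).$$
For small $c$, Markov's inequality completes the proof. ∎

## 5 Related work

Pan et al. [1] prove upper bounds on running time. We know of no earlier lower bound on the communication or barriers of serially equivalent stochastic updates. The depth of the dependency graph is a separate obstruction, which Braun [4] studies as a ballistic deposition process. The moving-columns protocol in Theorem 5(a) follows NOMAD [5].

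Cutting an execution into segments is the method of Hong and Kung [6], which was extended to distributed memory in [7]. Ballard et al. [8] relate communication to the edge expansion of the computation graph, assuming no recomputation. Bilardi et al. [9] treat graphs with equal in- and out-degrees, and Dinh et al. [10] give sparsity-dependent bounds for matrix multiplication. Trade-offs involving synchronization appear in [11]. What we add is a determination, for every access distribution, of how cheaply the resulting random computation graph can be partitioned.

Lemma 3 is closest to work on online algorithms. Paging under independent requests is classical [12]. Dynamic balanced partitioning has been studied for adversarial requests [13] and for random requests on a ring [14]. Our tracker resembles the algorithm of [13], which merges components and dissolves oversized ones. Mikkelsen [15] develops the principle that limited advice cannot defeat a random input, and counting merges is in the spirit of the sampling lemma in [16]. The new step is the encoding with a constant number of bits per unit of price.

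Several other tools are borrowed. The uncrossing in Lemma 1 is standard in graph partitioning [17], and the random ranking in Lemma 2 is min-wise hashing [18]. Recomputing ancestors, as in Lemma 5, goes back to [19]. Theorem 4 adapts the random-oracle pebbling arguments of [20, 21].

SymSGD [22] and communication-avoiding SGD [23] exploit the algebraic form of the updates. Such methods lie outside our model.

## 6 Conclusion

For every sparsity pattern, a fixed partition of the variables is nearly optimal for the communication of black-box serial equivalence, up to a constant factor in memory. A distributed version of Cyclades with limited memory per machine can therefore be cheap only on data that already partitions well. On matrix completion, Cyclades is within a small constant of the best possible number of barriers unless work is repeated.

Our bounds on barriers and on the misses of a single cache hold for all instances, but we have shown them to be tight only for matrix completion. We also leave open whether the factor $\min\{k,\log^3(dT)\}$ can be made an absolute constant, and whether the results extend to sampling without replacement.

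## Appendix A: Updates with Large Support

We prove Lemma 4. We use the following consequence of Lieb's theorem [24]. For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp\big(H+\log\mathbb E\,e^X\big).\tag{3}$$

Let $\mathcal I$ be the $2T-1$ intervals of a balanced binary tree on $[T]$. Each time lies in at most $J$ of them, and each subinterval of $[T]$ is a disjoint union of at most $2J$ of them. Define linear maps $E_t:\mathbb R^{[d]\times\mathcal I}\to\mathbb R^d$ by
$$(E_ty)_v=\sum_{I\ni t}y_{v,I},$$
so that $\|E_t\|^2\le J$.

Let $L_S$ be the orthogonal projection onto the vectors that are supported on $S$ and sum to zero. For any partition $\pi$,
$$\sum_{A\in\pi}\mathbf 1_A^\top L_S\mathbf 1_A=|S|-\sum_{A\in\pi}\frac{|S\cap A|^2}{|S|}\ \ge\ c_\pi(S).\tag{4}$$
The left side vanishes when $S$ lies inside one part.

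The matrices $Y_t=E_t^\top L_{S_t}E_t/J$ are independent, and their eigenvalues lie in $[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$ and $\ln x\le x-1$, we have $\log\mathbb E\,e^{-Y_t}\preceq-\frac12\mathbb EY_t$. Applying (3) once for each $t$ gives
$$\mathbb E\operatorname{tr}\exp\Big(\tfrac12\sum_t\mathbb EY_t-\sum_tY_t\Big)\le2dT.$$
By Markov's inequality, with probability at least $1-1/(dT)$,
$$\tfrac12\sum_t\mathbb EY_t\ \preceq\ \sum_tY_t+\ln(2d^2T^2)\,\mathrm{Id}.\tag{5}$$

Assume (5), and take any tiling of width at most $w$ and price $N$. The label histories of the variables consist of at most $N+d$ constant stretches in total. Split each stretch into at most $2J$ tree intervals. For each label $a$, this gives a zero–one vector $y^a$ such that $E_ty^a$ is the indicator of $\{v:\lambda_t(v)=a\}$ for every $t$. Moreover,
$$\sum_a\|y^a\|^2\le2J(N+d).$$

At time $t$ the labels partition $[d]$ into parts of size at most $w$, and $S_t$ lies inside one part. The fixed matrix $\mathbb EY_t$, on the other hand, averages over all updates. So (4) gives
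$$\sum_a(y^a)^\top Y_t\,y^a=0,\qquad\sum_a(y^a)^\top(\mathbb EY_t)\,y^a\ge\frac{\phi(w)}J.$$
Evaluate (5) at each $y^a$ and add. We obtain
$$\frac{T\phi(w)}{2J}\le2J(N+d)\ln(2d^2T^2),$$
which is the claim. ∎

## Appendix B: Black-Box Algorithms

We prove Theorem 4. Fix the sequence and the algorithm's coins.

**The instance.** Each variable holds a counter of $\lceil\log_2(T+1)\rceil\le b/10$ bits, and a *tag* made of the remaining bits. Initially the counters are zero and the tags are uniform. Each update increments its counters, and sets its tags by an independent, uniformly random function of its entire input.

Different steps that apply the same update have different counters. We may therefore generate the instance by first drawing independent uniform tags for all versions, and then drawing all other function values independently. The update index and counters of a query match at most one step. The query *evaluates* that step if its tags are also correct.

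**Guessing is hard.** Consider any fixed program that makes at most $Q$ queries. Regard a query that matches a step as a separate equality test against each of that step's input tags. A tag is *known* once it has passed a test or has been returned by an evaluation. A *guess* is a successful test of an unknown tag.

Condition on all answers and test outcomes so far. Each unknown tag is uniform on the values not yet excluded, and at most $Q$ values are excluded. So each test is a guess with conditional probability at most $1/(2^{0.9b}-Q)\le2^{-0.8b}$. There are at most $kQ$ tests, and hence
$$\Pr[\text{at least }j\text{ guesses}]\le(kQ\,2^{-0.8b})^j\le2^{-bj/2}.\tag{6}$$

**Every step is evaluated.** View the whole algorithm as one program that knows the initial tags, and treat its output as $d$ further tests. It makes no guess, except with probability at most $2^{-b/2}$.

Suppose it makes no guess and its output is correct. Then it has evaluated the last step on every variable. It also evaluates a step only after evaluating the writers of that step's inputs. By backward induction it evaluates every step, and the first evaluations respect the dependencies.

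**Barrier algorithms.** We may assume there are at most $Q$ phases. For each core and phase, consider the program that knows the initial tags, simulates all earlier phases, and then runs only this core. By a union bound, none of these programs makes a guess, except with probability at most $PQ\cdot kQ\,2^{-0.8b}\le2^{-b/2}$.

So a core uses a version only if it is initial, was computed in an earlier phase, or was computed by that core. The evaluations form a barrier schedule, and Lemma 2 applies with $F=0$.

**Message passing.** Consider two replay programs, both stopped after $Q$ queries. The first takes a machine's name, which fits in one word, and a list of incoming words. It runs that machine from the beginning until the machine halts or needs another word. The second takes an $M$-word state in place of the name.

There are $2^{ab}$ inputs of $a$ words. By (6), except with probability
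$$2\sum_{a\ge1}2^{ab}\,2^{-3ab/2}\le2^{2-b/2},$$
both programs make fewer than $3a$ guesses on every input of $a$ words, for every $a$. In particular this covers inputs that depend on the instance.

For memory $M$, cut each machine's run into segments with $M$ receptions, the last possibly having fewer. Each segment can be replayed from at most $2M$ words, and all segments together from at most $2C+P$ words. If $X$ is the set of steps evaluated in a segment, then every version counted by $\mathrm{in}(X)$ is a guess of its replay. The first part of Lemma 1 now gives a tiling of width at most $6M$ and price at most $6C+3P$.

For unlimited memory, replay each machine from the beginning. These replays make at most $3(C+P)$ guesses in total. In the proof of Lemma 2, a machine in $I(t)\setminus I(s)$ uses a version written by $s$ before ever evaluating $s$, so that version is one of its guesses. The terms $f$ therefore sum to at most $3(C+P)$.

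The failure probabilities total at most $2^{3-b/2}\le2^{-b/3}$. ∎

## Appendix C: Longer Batches by Recomputation

We prove Lemma 5. Let $p=(\Delta+1)/n$. For a step $t$ of the batch, let $A_t$ consist of $t$ and all earlier steps of the batch on which it depends, directly or indirectly. One core can evaluate $A_t$ in serial order, on private copies, starting from the model at the previous barrier.

Expose the batch backwards from $t$. A step joins $A_t$ exactly when it shares a variable with a current member. When there are $a$ members, this has probability at most $pa$.

For an integer $j\ge1$, let $g(a)=a(a+1)\cdots(a+j-1)$. Since $g(a+1)-g(a)=j\,g(a)/a$, each exposed step multiplies the expectation of $g$ by at most $1+jp$. Therefore
$$\mathbb E|A_t|^j\le j!\,e^{jpB}.$$
Taking $j=1$ gives $\mathbb E\sum_t|A_t|\le Be^{pB}$. Taking $j=\lceil\ln2B\rceil$ gives
$$\mathbb E\max_t|A_t|\le(B\,j!)^{1/j}e^{pB}\le e\,j\,e^{pB}.$$

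Assign the sets $A_t$ one at a time to the least loaded core. No core receives more than $\sum_t|A_t|/P+\max_t|A_t|$ evaluations, and the lemma follows. ∎
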